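\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dominates}{\triangleright}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Validity of Multi-cover Inequalities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Del Pia, Linderoth and Zhu that multi-cover inequalities are valid for totally-ordered multiple knapsack sets. The original proof rests on a cancellation lemma and a complementation lemma for a dominance order on sets, and on an auxiliary proposition. We need none of the three. We use instead the one-line fact that dominance is respected by nonnegative nonincreasing weights, and we apply it both to the knapsack rows and to a running maximum of the coefficients of the inequality.
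\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns valid inequalities for a \emph{totally-ordered multiple knapsack set (TOMKS)}, that is, a set
\[
K=\{x\in\{0,1\}^n \mid Ax\le b\},\qquad [A,b]\in\Z_+^{m\times(n+1)},
\]
in which every row of $A$ is nonincreasing. A set of indices is \emph{feasible} if its incidence vector lies in $K$, and it is a \emph{cover} otherwise. Each cover $C$ yields the \emph{cover inequality} $\sum_{i\in C}x_i\le |C|-1$. These inequalities and their liftings go back to \cite{balas,hjp,wolsey}; see \cite{survey} for a survey.

Del Pia, Linderoth and Zhu \cite{dlz-ipco,dlz} showed how to derive one inequality from several covers, which may violate different rows of $Ax\le b$. Their \emph{multi-cover inequalities (MCIs)} generalize the cover inequalities, they yield Padberg's $(1,k)$-configuration inequalities \cite{padberg}, and some of them cannot be obtained by aggregating rows. The main theorem of \cite{dlz}, Theorem~1 there, states that every MCI is valid for $\conv(K)$. We prove this theorem in full generality, directly from the definitions.

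The difficulty is that the coefficient vector $\alpha$ of an MCI need not be monotone, so a set that dominates another may have the smaller $\alpha$-weight. The proof in \cite{dlz} deals with this by working on the sets. It shows that dominance survives the removal of common elements, by iterating an injection (Lemma~1), and that dominance is reversed by complementation, by a counting argument (Lemma~2). It then compares coefficients along a matching (Proposition~1), and derives the theorem from these three results. We know of no other approach to the theorem. Our numbering and comparisons refer to the arXiv version of \cite{dlz}; we have not consulted the text of the journal version.

We work on the weights instead. A running maximum of the coefficients outside a cover gives a \emph{nonincreasing} vector $w$ that fits between the two sums we must compare. Dominance applies to $w$ just as it applies to a row of $A$, and common elements then cancel by subtraction. This step is our contribution, and it makes all three auxiliary results unnecessary. The other step of our proof is an exchange that handles the indices common to all covers. That exchange is due to \cite{dlz}, where it is iterated on complements; we apply it once, to an extremal counterexample. The running maximum itself is the familiar least nonincreasing majorant, a standard tool for weighted inequalities (see, e.g., \cite{sinnamon}).

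Section~\ref{sec:dominance} recalls the dominance order. Section~\ref{sec:mci} defines the MCIs and contains the proof, followed by an example and by the consequence for extended MCIs.

\paragraph{Notation.}
We write $[n]:=\{1,\dots,n\}$, and $w(S):=\sum_{i\in S}w_i$ for $w\in\R^n$ and $S\subseteq[n]$. Sums and maxima over the empty set are zero.

\section{Dominance and Monotone Weights}
\label{sec:dominance}

In this section we recall the order on sets used in \cite{dlz}, which goes back at least to Gale \cite{gale}, and one standard property of it.

\begin{definition}[Dominance]
\label{def:dominance}
A set $S_1\subseteq[n]$ \emph{dominates} a set $S_2\subseteq[n]$, written $S_1\dominates S_2$, when some injection $f:S_2\to S_1$ satisfies $f(i)\le i$ for all $i\in S_2$. Two sets are \emph{comparable} when one of them dominates the other.
\end{definition}

\begin{observation}
\label{obs:monotone}
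If $S_1\dominates S_2$ and $w_1\ge\dots\ge w_n\ge0$, then $w(S_2)\le w(S_1)$.
\end{observation}

\begin{proof}
With $f$ as in Definition~\ref{def:dominance}, we have $w(S_2)\le\sum_{i\in S_2}w_{f(i)}\le w(S_1)$.
\end{proof}

Applying this to each row of $A$, we see that in a TOMKS
\begin{equation}
\label{eq:closed}
\text{every set dominated by a feasible set is feasible.}
\end{equation}
In particular, a feasible set stays feasible if we delete elements, or if we replace an element by a larger index.

\section{Multi-cover Inequalities}
\label{sec:mci}

From now on, $K$ is a TOMKS and $C_1,\dots,C_k$ are covers for $K$. As in \cite{dlz}, we put
\[
C:=\bigcup_{h=1}^k C_h,\qquad C_0:=\bigcap_{h=1}^k C_h,\qquad \bar C_h:=C\setminus C_h\quad(h\in[k]).
\]

\begin{definition}[Multi-cover]
\label{def:multicover}
The family $\{C_1,\dots,C_k\}$ is a \emph{multi-cover} for $K$ if every subset of $C\setminus C_0$ is comparable with $C_h\setminus C_0$ for some $h\in[k]$.
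\end{definition}

The definition in \cite{dlz} exempts the sets $C_h\setminus C_0$ from this requirement. This makes no difference, since every set dominates itself.

\begin{definition}[MCI]
\label{def:mci}
An \emph{MCI} of a multi-cover $\{C_1,\dots,C_k\}$ is an inequality $\alpha^Tx\le\beta$, where $\alpha\in\Z^n_+$ vanishes outside $C$, $\beta=\max_{h\in[k]}\alpha(C_h)-1$, and the following conditions hold.
\begin{enumerate}
\item[(a)] For every $h\in[k]$ and every $i\in C_h\setminus C_0$,
\[
\alpha_i>\max_{\ell\in\bar C_h,\ \ell>i}\alpha_\ell .
\]
\item[(b)] For every $j\in C_0$ there is an $h\in[k]$ such that
\[
\alpha_j\ge\max_{\ell\in\bar C_h,\ \ell<j}\alpha_\ell
\qquad\text{and}\qquad
\alpha_j>\sum_{\ell\in\bar C_h,\ \ell>j}\alpha_\ell .
\]
\end{enumerate}
\end{definition}

In \cite{dlz} the MCIs are presented as the possible outputs of a procedure (Algorithm~1). It gives the coefficient $1$ to the largest index of $C\setminus C_0$, for which (a) only asks for positivity. It visits the other indices of $C\setminus C_0$ in decreasing order and gives each one any integer satisfying (a) (Step~4). It then gives each index of $C_0$ any integer satisfying (b) (Step~6), and sets $\beta$ as above (Step~7). No $\bar C_h$ meets $C_0$, so each bound involves only coefficients that are already fixed. Thus Definition~\ref{def:mci} includes every output of the procedure.

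We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~1]{dlz}}]
\label{thm:main}
Every MCI of a multi-cover for a TOMKS $K$ is valid for $\conv(K)$.
\end{theorem}

\begin{proof}
Suppose that some feasible set $T$ has $\alpha(T)>\beta$. Since $\alpha$ vanishes outside $C$, we may take $T\subseteq C$. Among such sets, choose one with $|T\cap C_0|$ maximum. By integrality $\alpha(T)\ge\alpha(C_h)$ for every $h$, that is,
\begin{equation}
\label{eq:violated}
\alpha(T\setminus C_h)\ \ge\ \alpha(C_h\setminus T)\qquad\text{for all }h\in[k].
\end{equation}

First, we show that $C_0\subseteq T$. If not, take $j\in C_0\setminus T$ and let $h$ be given by (b). By \eqref{eq:violated},
\[
\alpha(T\setminus C_h)\ \ge\ \alpha_j\ >\sum_{\ell\in\bar C_h,\ \ell>j}\alpha_\ell ,
\]
so the set $T\setminus C_h\subseteq\bar C_h$ contains an index $\ell<j$. Replacing $\ell$ by $j$ keeps $T$ feasible by \eqref{eq:closed}, does not decrease $\alpha(T)$ by (b), and increases $|T\cap C_0|$. This contradicts the choice of $T$.

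Next, by Definition~\ref{def:multicover}, there is an $h$ such that $T\setminus C_0$ and $C_h\setminus C_0$ are comparable. Extending the injection by the identity on $C_0$ shows that $T$ and $C_h$ are comparable. By \eqref{eq:closed}, $T$ does not dominate the cover $C_h$. Hence $C_h\dominates T$ and $C_h\setminus T\ne\emptyset$. Define
\[
w_i:=\max_{\ell\in\bar C_h,\ \ell\ge i}\alpha_\ell\qquad(i\in[n]).
\]
This vector is nonnegative and nonincreasing, so $w(T)\le w(C_h)$ by Observation~\ref{obs:monotone}. We have $\alpha_i\le w_i$ on $\bar C_h$, which contains $T\setminus C_h$. By (a), we have $w_i<\alpha_i$ on $C_h\setminus C_0$, which contains $C_h\setminus T$. Therefore
\begin{equation}
\label{eq:chain}
\alpha(T\setminus C_h)\ \le\ w(T\setminus C_h)\ \le\ w(C_h\setminus T)\ <\ \alpha(C_h\setminus T),
\end{equation}
contradicting \eqref{eq:violated}.
\end{proof}

We remark that the proof uses only two facts about the feasible sets: they satisfy \eqref{eq:closed}, and no $C_h$ is among them. Since dominance is transitive, both facts also hold for the family of sets that dominate none of $C_1,\dots,C_k$. So every set that violates an MCI dominates some $C_h$, which is the sharper conclusion reached within the proof in \cite{dlz}.

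\subsection{An illustrative example}

The following example shows the role of $w$ when $\alpha$ is not monotone.

\begin{example}
Let $K:=\{x\in\{0,1\}^5\mid 9x_1+4x_2+4x_3+3x_4+2x_5\le10\}$, with the covers $C_1=\{1,5\}$ and $C_2=\{2,3,4\}$. Here $C_0=\emptyset$. Every set containing $1$ is comparable with $C_1$, and every other set is comparable with $C_2$, so $\{C_1,C_2\}$ is a multi-cover. One of its MCIs is
\[
4x_1+2x_2+3x_3+2x_4+x_5\le6 .
\]
The feasible set $T=\{3,4,5\}$ is dominated by $C_2$ through $f(i)=i-1$. We cannot compare $\alpha(T)$ with $\alpha(C_2)$ term by term along $f$, because $\alpha_3>\alpha_2$. For $h=2$, however, we have $w=(4,1,1,1,1)$, and the comparison along $f$ does give $w(T)\le w(C_2)$. The chain \eqref{eq:chain} becomes $\alpha_5\le w_5\le w_2<\alpha_2$, so $\alpha(T)<\alpha(C_2)=7$.
\hfill$\diamond$
\end{example}

\subsection{Extended MCIs}

In \cite{dlz} an MCI is also strengthened by giving coefficients to indices outside $C$. For completeness we derive this from Theorem~\ref{thm:main}. The exchange below is the one used in \cite{dlz}, with an extremal choice in place of induction.

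Given an MCI $\alpha^Tx\le\beta$, let $\sigma_h$ be the second smallest entry of $(\alpha_j)_{j\in C_h}$, counted with multiplicity. If $|C_h|=1$, any $\sigma_h\ge0$ will do. The \emph{extended MCI} is $\pi^Tx\le\beta$, where $\pi_i:=\alpha_i$ for $i\in C$, and $\pi_i:=\max\{\sigma_h\mid h\in[k],\ i<\min C_h\}$ for $i\notin C$.

\begin{theorem}[{\cite[Theorem~2]{dlz}}]
Every extended MCI is valid for $\conv(K)$.
\end{theorem}

\begin{proof}
Suppose not, and choose a feasible set $T$ with $\pi(T)>\beta$ and $|T\cap C|$ maximum. Theorem~\ref{thm:main} gives $\alpha(T)\le\beta$, so there are $i\in T\setminus C$ and $h\in[k]$ with $i<\min C_h$ and $\pi_i=\sigma_h$. If $|C_h\setminus T|\le1$, then sending the missing element, if any, to $i$ and fixing the rest of $C_h$ shows that $T\dominates C_h$, contrary to \eqref{eq:closed}. Hence $|C_h\setminus T|\ge2$, and some $j\in C_h\setminus T$ has $\pi_j\ge\sigma_h$. Replacing $i$ by $j$ keeps $T$ feasible, does not decrease $\pi(T)$, and increases $|T\cap C|$, a contradiction.
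\end{proof}

\section{Conclusion}

We have proved the validity of the MCIs with one short step for each of the two conditions that define them. Condition (b) allows a counterexample to be chosen so that it contains $C_0$. Condition (a) supplies a nonincreasing weight vector, and dominance applied to that vector rules the counterexample out.

\begin{thebibliography}{9}

\bibitem{balas}
E.~Balas.
Facets of the knapsack polytope.
\emph{Mathematical Programming} 8, 146--164 (1975).

\bibitem{dlz-ipco}
A.~Del Pia, J.~Linderoth, H.~Zhu.
Multi-cover inequalities for totally-ordered multiple knapsack sets.
In: \emph{Integer Programming and Combinatorial Optimization (IPCO 2021)}. Springer (2021).

\bibitem{dlz}
A.~Del Pia, J.~Linderoth, H.~Zhu.
Multi-cover inequalities for totally-ordered multiple knapsack sets: theory and computation.
arXiv:2106.00301 (2021). Journal version: \emph{Mathematical Programming} 197, 847--875 (2023).

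\bibitem{gale}
D.~Gale.
Optimal assignments in an ordered set: an application of matroid theory.
\emph{Journal of Combinatorial Theory} 4, 176--180 (1968).

\bibitem{hjp}
P.~L.~Hammer, E.~L.~Johnson, U.~N.~Peled.
Facet of regular 0-1 polytopes.
\emph{Mathematical Programming} 8, 179--206 (1975).

\bibitem{survey}
C.~Hojny, T.~Gally, O.~Habeck, H.~L\"uthen, F.~Matter, M.~E.~Pfetsch, A.~Schmitt.
Knapsack polytopes: a survey.
\emph{Annals of Operations Research} 292, 469--517 (2020).

\bibitem{padberg}
M.~W.~Padberg.
$(1,k)$-configurations and facets for packing problems.
\emph{Mathematical Programming} 18, 94--99 (1980).

\bibitem{sinnamon}
G.~Sinnamon.
Transferring monotonicity in weighted norm inequalities.
\emph{Collectanea Mathematica} 54, 181--216 (2003).

\bibitem{wolsey}
L.~A.~Wolsey.
Faces for a linear inequality in 0-1 variables.
\emph{Mathematical Programming} 8, 165--178 (1975).

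\end{thebibliography}

\end{document}
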